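# The Depth Threshold for Universally Consistent Node Regression on Latent Position Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a random graph in which one label is hidden, we ask how many rounds of message passing are needed to predict it as well as an oracle that knows the model and the latent position. For Latent Position Models with $n$ nodes, degrees of order $d_n\to\infty$ and an arbitrary measurable kernel, we show that the threshold for $r$ rounds is $d_n^{2r-2}=n^{1+o(1)}$. Above it, provided that $r\ge3$, a single estimator is consistent for all models. Below it, there is a stochastic block model with zero Bayes error on which no $r$-round classifier beats a coin toss.

# Chapter 1. Introduction

Consider a graph on $n$ labeled nodes in which the label of one node $o$ is hidden. A Graph Neural Network (GNN) with $r$ layers predicts this label from the $r$-hop neighbourhood of $o$. If the graph is drawn from a *Latent Position Model*, the benchmark for such a prediction is the regression function at the latent position of $o$. We study the smallest depth at which this benchmark can be reached *whatever the model*.

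To our knowledge this depth has not been determined. We show that, for degrees of order $d_n$, it is governed by

$$
\theta_n=\frac{(2r_n-2)\log d_n}{\log n}.\tag{1.1}
$$

Universal consistency is possible when $r_n\geq3$ and $\liminf\theta_n>1$. It is impossible when $\liminf\theta_n<1$, and two layers never suffice. For $d_n=n^\alpha$ one therefore needs exactly three layers if $\alpha>1/4$, four if $1/6<\alpha<1/4$, five if $1/8<\alpha<1/6$, and so on. For $d_n=n^{o(1)}$ one needs about $\log n/(2\log d_n)$ layers. The degrees may diverge arbitrarily slowly. We do not decide the critical case $\liminf\theta_n=1$.

Our estimators do not know the model and use no data outside the neighbourhood. The lower bound at the threshold holds even for estimators that know the model, so it covers networks of any width trained on any amount of independent data.

## 1.1 Universal Consistency

A regression estimator is *universally consistent* if its risk tends to zero for every distribution of the data. Stone [Sto77] proved that local averaging has this property when the covariates are observed; see [GKKW02].

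In a Latent Position Model [HRH02] the covariates are seen only through the edges. Sussman, Tang and Priebe obtained universally consistent vertex classifiers for random dot product graphs [STP14] and for universal positive definite kernels [TSP13]. These are the closest earlier consistency results, and both embed the entire adjacency matrix. The estimators of general sparse kernels in [BCCG21, ALS23] also use the entire graph.

## 1.2 Background on Local Inference

With node identifiers and unrestricted messages, a GNN of depth $r$ can compute any function of the $r$-hop neighbourhood. Loukas [Lou20] used this correspondence to bound the depth needed for combinatorial problems on worst-case graphs. On random graphs, Keriven, Bietti and Vaiter [KBV21] proved universal approximation results for the continuous limits of GNNs with identifiers, for particular families of kernels.

In block models of bounded degree, local algorithms cannot break the symmetry between communities, whereas side information can make them effective or optimal [KMS16, MX16]. The best classifier of a given fixed depth in the sparse contextual block model is described in [BFJ23]. These analyses concern neighbourhoods that are trees. Near our threshold a neighbourhood can contain polynomially many cycles.

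Several of our tools are borrowed. Comparing nodes through the spheres around them is the method of [AS15] for block models and of [BCLS17] for kernels of finite rank. It is related to the collision counts of [GR00] and rests on the martingales of Kesten and Stigum [KS66]. We count subgraphs by colour coding [AYZ95], with the usual second moment argument for extensions [Spe90]. Averages over random sets are handled by the decoupling trick of [Gjo23]. Parity constructions that defeat local procedures are familiar from [CFI92].

## 1.3 Framework and Notation

A *model* consists of a standard Borel probability space $(\mathcal X,\mu)$, a symmetric measurable kernel $W:\mathcal X^2\to[0,1]$, and the law of a pair $(X,Y)$ with $X\sim\mu$ and $Y\in[0,1]$. We set

$$
f(x)=\mathbb E[Y\mid X=x],\qquad W_x=W(x,\cdot)\in L^2(\mu),\qquad \delta(x)=\int W_x\,d\mu .
$$

The pairs $(X_v,Y_v)$, $1\le v\le n$, are i.i.d. Given these, the edge indicators $a_{uv}$ are independent Bernoulli variables with parameters $\rho_nW(X_u,X_v)$, where $0<\rho_n\le1$. We put $d_n=n\rho_n$ and assume throughout that $d_n\to\infty$. All models satisfy two assumptions.

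**Assumption 1.** $\delta(X)>0$ almost surely.

**Assumption 2.** $X$ is almost surely a measurable function of $W_X$.

The first excludes positions that never have neighbours. The second is a normalization: in any model one may take $W_X$ as the position, and the target becomes $\mathbb E[Y\mid W_X]$.

The **$r$-view** of a node $o$ consists of the identifiers of the nodes within distance $r$ of $o$, their labels other than $Y_o$, and the edges with an endpoint within distance $r-1$. This is the information that reaches $o$ in $r$ rounds. An estimator $\hat f$ is **$r$-local** if it is a function of the $r$-view and of independent randomness. It may depend on $n$ and on the sequences $(\rho_n)$ and $(r_n)$. Its risk is

$$
\mathcal R(\hat f,f)=\mathbb E\big[(\hat f-f(X_o))^2\big].
$$

A sequence of estimators is **universally consistent** if this risk tends to zero in every model. For binary labels, thresholding such an estimator at $1/2$ attains the Bayes error in the limit.

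**Notation.** We write $B_j(v)$ and $S_j(v)$ for the ball and the sphere of radius $j$ in graph distance. Unmarked norms and inner products are those of $L^2(\mu)$. Let $T$ be the integral operator with kernel $W$. Its nonzero eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\varphi_i$ satisfy

$$
\sum_i\lambda_i^2\le1,\qquad W_x=\sum_i\langle W_x,\varphi_i\rangle\varphi_i\quad\text{for $\mu$-almost every }x.\tag{1.2}
$$

## 1.4 Outline

### Chapter 2

We construct consistent estimators above the threshold. Section 2.2 treats polynomial degrees, where every round matters. There we recover inner products between latent positions by counting subgraphs that we call **fans**. Section 2.3 treats small degrees. There we compare nodes through their spheres and average with doubly stochastic weights.

### Chapter 3

We introduce block models whose labels are parities. Below the threshold, the hidden label can be reversed without changing the view. We extend this to networks trained on the observed graph and rule out two rounds. Theorem 3.4.1 collects the results.

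**Note.** The model is fixed as $n\to\infty$. We often write $\rho,d,r$ for $\rho_n,d_n,r_n$. Every asymptotic statement also holds, with the same proof, along any subsequence on which its hypotheses hold.

# Chapter 2. Consistency above the Threshold

## 2.1 Two Basic Estimates

**Lemma 2.1.1.** *With probability tending to one, every subgraph of an Erdős–Rényi graph $G(n,\rho)$ satisfies $|B_j(v)|\le2(8d)^j\log n$ for all $v$ and $j$. In particular,*

$$
|B_j(v)|\le d^jn^{o(1)}\quad\text{uniformly over }v\text{ and }j\le1+\log n/\log d .
$$

*Proof.* It suffices to consider $G(n,\rho)$. Given the spheres up to $S_j(v)$, the size of $S_{j+1}(v)$ is dominated by a binomial variable of mean $d|S_j(v)|$. If $u$ is at least six times the mean, a binomial variable exceeds $u$ with probability at most $2^{-u}$. Hence, for given $v$ and $j$, the inequality $|S_j(v)|\le(8d)^j\log n$ first fails at $j$ with probability at most $n^{-5}$. A union bound gives the first claim. The second follows from $d\to\infty$. ∎

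Since $W\le1$, the lemma applies to our graph. The next lemma adapts the variance bound of [Gjo23, Section 2.2] to bounded labels whose noise may depend on the position.

**Lemma 2.1.2.** *Let $(Y_i,a_i)_{i\le N}$ be i.i.d., with $Y_i\in[0,1]$ and $a_i$ Bernoulli of parameter $p>0$. Let $b=\mathbb E[Y_1\mid a_1=1]$ and $\hat b=\sum_iY_ia_i/\sum_ia_i$, where $0/0=0$. Then*

$$
\mathbb E[(\hat b-b)^2]\le\frac2{Np}.
$$

*Proof.* For nonempty $I$ put $R_I=(|I|+\sum_{j\notin I}a_j)^{-1}$. Then

$$
\hat b-b\,\mathbb I\Big(\sum_ia_i>0\Big)=\sum_i(Y_i-b)a_iR_{\{i\}}.
$$

In the product of the summands $i\ne j$, we may replace $R_{\{i\}}R_{\{j\}}$ by $R_{\{i,j\}}^2$. This is independent of the two remaining factors, which are independent and centered. So the summands are uncorrelated.

With $B\sim\mathrm{Bin}(N-1,p)$ we have

$$
\mathbb E R_{\{i\}}^2\le2\,\mathbb E\frac1{(B+1)(B+2)}\le\frac2{(Np)^2}.
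$$

As $\mathbb E[(Y_i-b)^2a_i]\le p/4$, the sum has second moment at most $1/(2Np)$. The event $\sum_ia_i=0$ contributes at most $(1-p)^N\le1/(Np)$. ∎

## 2.2 Polynomial Degrees

In this section $r\ge3$ and $\varepsilon>0$ are fixed, and

$$
d^{2r-2}\ge n^{1+\varepsilon}.\tag{2.1}
$$

Fix disjoint sets $V_1,V_2,V_3$ of $\lfloor(n-1)/3\rfloor$ nodes each, not containing $o$. Define

$$
\Psi(x)=T^{r-3}W_x,\qquad K(x,y)=\langle\Psi(x),\Psi(y)\rangle\in[0,1].
$$

We have $\|\Psi(x)\|\le1$. By (1.2) and Assumption 2, $X$ is almost surely a measurable function of $\Psi(X)$.

Our goal is to estimate $K$ for nodes within distance two of $o$. The quantity $K$ is the density of paths of length $2r-4$, and such paths lie in the view. However, their number between two given nodes is of order $d^{2r-4}/n$, which may tend to zero. We will therefore chain many paths through intermediate nodes close to $o$.

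### 2.2.1 Counting fans

Let $u\ne u'$ be nodes outside $V_3$, where $u=o$ is allowed. The **fan** of order $\ell$ has nodes $y_1,\dots,y_\ell$ and the following internally disjoint paths:

- $\ell+1$ *rim paths* of length $2r-4$, joining consecutive terms of $u,y_1,\dots,y_\ell,u'$;
- $\ell$ *spokes* of length two, joining $o$ to each $y_k$.

The nodes $o,u,u'$ are *pinned* and the others are *free*. If $u,u'\in B_2(o)$, every copy of the fan lies in the $r$-view.

Suppose the fan has $F$ free nodes and $E$ edges. Assign to the free nodes disjoint blocks of $n'=\lfloor|V_3|/F\rfloor$ nodes of $V_3$. Let $\hat\tau_\ell(u,u')$ be the number of copies, not necessarily induced, that place every free node in its block, divided by $(n')^F\rho^E$. We set it to zero if $n'=0$. It can be computed by matrix products along the rim.

Introduce the weight and the operator

$$
w(y)=\langle W_{X_o},W_y\rangle\in[0,1],\qquad \Gamma=\int w(y)\,\Psi(y)\otimes\Psi(y)\,d\mu(y).
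$$

Note that $0\preceq\Gamma\preceq I$. Put $\ell_0=\lceil2/\varepsilon\rceil$ and $c=\min\{\varepsilon,1/(2r)\}$.

**Lemma 2.2.1 (Fan counts).** *Let $\ell\ge\ell_0$. Conditionally on all positions, labels and edges outside $V_3$,*

$$
\mathbb E\Big[\big(\hat\tau_\ell(u,u')-\langle\Psi(X_u),\Gamma^\ell\Psi(X_{u'})\rangle\big)^2\Big]\le Cn^{-c},
$$

*where $C$ depends only on $r$, $\varepsilon$ and $\ell$.*

*Proof.* By enlarging $C$ we may assume $n'\ge1$. Integrating out the interior of a rim path gives a factor $K$, and integrating out the midpoint of a spoke gives a factor $w$. The displayed inner product is therefore the mean of $\hat\tau_\ell$.

Two copies with no common free node are independent. If they agree exactly on a set $U$ of free nodes, they share the $e(U)$ edges spanned by $U$ and the pinned nodes. As $W\le1$, we get

$$
\operatorname{Var}\hat\tau_\ell\le\sum_{U\neq\emptyset}(n')^{-|U|}\rho^{-e(U)}.
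$$

It remains to show that $n^{|U|}\rho^{e}=d^en^{|U|-e}\ge n^c$, where $e=e(U)$.

Merge the pinned nodes into one node. Let $\beta$ be the cycle rank of the graph spanned by $U$ and this node, so that $\beta\ge e-|U|$. If $\beta=0$, then $d^en^{|U|-e}\ge d^{|U|}\ge n^c$.

Suppose that $\beta\ge1$, and that this graph contains $a$ complete rim paths and $b$ complete spokes. Then $e\ge(2r-4)a+2b$. Every cycle is a union of complete paths. The spokes alone contain no cycle. The rim alone contains one cycle if $a=\ell+1$, and none otherwise. Consequently

$$
\beta\le a,\qquad\beta\le b+\mathbb I(a=\ell+1).
$$

If $a\le\ell$, this gives $e\ge(2r-2)\beta$. If $a=\ell+1$ and $\beta\le\ell$, then, as $r\ge3$,

$$
e\ge(2r-4)(\beta+1)+2(\beta-1)\ge(2r-2)\beta .
$$

In both cases (2.1) yields $d^en^{-\beta}\ge n^\varepsilon$. Finally, if $\beta=\ell+1$, then $e\ge(2r-2)\beta-2$, and $d^en^{-\beta}\ge n^{\varepsilon(\ell+1)-2}\ge n^\varepsilon$. ∎

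We remove the powers of $\Gamma$ with a polynomial filter. For an integer $q\ge1$ let

$$
\hat K_q=\sum_{k=1}^q(-1)^{k+1}\binom qk\hat\tau_{k\ell_0},\qquad
K_q(x,y)=\big\langle\Psi(x),[I-(I-\Gamma^{\ell_0})^q]\Psi(y)\big\rangle .
$$

By Lemma 2.2.1, $\hat K_q(u,u')$ estimates $K_q(X_u,X_{u'})$ with conditional mean squared error at most $C_qn^{-c}$. The constant $C_q$ does not depend on the model. The error of the filter is also uniform over models.

**Lemma 2.2.2.** *For every value of $X_o$ and every $x$,*

$$
\int\big(K(x,y)-K_q(x,y)\big)^2w(y)\,d\mu(y)\le q^{-1/\ell_0}.
$$

*Proof.* With $h=(I-\Gamma^{\ell_0})^q\Psi(x)$, the integral equals $\langle h,\Gamma h\rangle$. This is at most $\sup_{0\le t\le1}t(1-t^{\ell_0})^{2q}$. The $\ell_0$-th power of this supremum is $\sup_{0\le z\le1}z(1-z)^{2q\ell_0}\le1/q$. ∎

### 2.2.2 The estimator

For an integer $J$ put

$$
Q=(2^J+1)^J,\qquad N=J+JQ,\qquad q=N^{11\ell_0}.
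$$

Let $J=J_n\to\infty$ so slowly that $N^{10}C_qn^{-c}\to0$ and $q=O(\log n)$. This choice does not depend on the model, and it gives $N=o(d)$. The estimator $\hat f_{\rm fan}$ is computed as follows.

1. Let $v_*$ be the first neighbour of $o$ in $V_1$, in the order of identifiers. Let $v_1,\dots,v_N$ be the first $N$ neighbours of $v_*$ in $V_2$, and put $v_0=o$. If these nodes do not exist, return $0$.
2. Draw independent uniform variables $U_1,U_2,\dots$ on $[0,1]$. For $i\in\{0,J+1,\dots,N\}$, give $v_i$ the code
$$
\Big(\big\lfloor2^J(\hat K_q(v_i,v_j)+U_j)\big\rfloor\Big)_{1\le j\le J}.
$$
3. Return the average label of those nodes among $v_{J+1},\dots,v_N$ that have the same code as $o$, with $0/0=0$.

This estimator is $r$-local and runs in polynomial time.

**Theorem 2.2.3.** *If $r\ge3$ is fixed and (2.1) holds, then $\hat f_{\rm fan}$ is universally consistent.*

*Proof.* Let $\pi_x$ be the law with density $W_x/\delta(x)$ with respect to $\mu$. Consider the following sequence, whose law does not depend on $n$. Draw $Z_0\sim\mu$, then $Z_*\sim\pi_{Z_0}$, and then $Z_1,Z_2,\dots$ independently from $\pi_{Z_*}$, with labels drawn according to the model.

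Given the position $x$ of a node and the identifiers of its neighbours in a fresh set, the positions of these neighbours are i.i.d. with law $\pi_x$. We may therefore couple the sequence with the graph so that $Z_0=X_o$ and, whenever Step 1 succeeds, it gives the positions and labels of $v_*,v_1,\dots,v_N$. Step 1 succeeds with probability tending to one, by Assumption 1 and $N=o(d)$.

*The codes are correct.* We show that, with probability tending to one, replacing $\hat K_q(v_i,v_j)$ by $K(Z_i,Z_j)$ changes no code. At most $N^2$ pairs $(i,j)$ are involved.

Fix $\kappa\in(0,1)$ and let $\mathcal E_\kappa=\{\delta(Z_0)\ge\kappa,\ \delta(Z_*)\ge\kappa\}$. On $\mathcal E_\kappa$, the joint density of $Z_0,Z_*,Z_j$, together with $Z_i$ if $i\ne0$, is at most $\kappa^{-3}W(z_0,z_*)W(z_*,z_j)$. Integration over $z_*$ gives $\kappa^{-3}w(z_j)$. By Lemma 2.2.2,

$$
\mathbb E\big[(K-K_q)^2(Z_i,Z_j)\,\mathbb I(\mathcal E_\kappa)\big]\le\kappa^{-3}N^{-11}.
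$$

By Markov's inequality, the probability that Step 1 succeeds and some pair has $|\hat K_q(v_i,v_j)-K(Z_i,Z_j)|>N^{-4}$ is at most

$$
\mathbb P(\mathcal E_\kappa^c)+4\kappa^{-3}N^{-1}+4N^{10}C_qn^{-c}.
$$

Letting $n\to\infty$ and then $\kappa\to0$ shows that this probability tends to zero. Moreover, the probability that some $K(Z_i,Z_j)+U_j$ lies within $N^{-4}$ of a multiple of $2^{-J}$ is at most $N^2\,2^{J+1}N^{-4}\le2/N$. This proves the claim.

*The correct codes give a consistent estimator.* They define a partition $\mathcal P_J$ of $\mathcal X$ into at most $Q$ cells, which depends only on $(Z_j,U_j)_{1\le j\le J}$. Let $\tilde f_J$ be the average in Step 3 computed with this partition.

Let $\tilde{\mathbb P}$ be the law obtained by giving $Z_0$ the density $\delta/\int\delta\,d\mu$. Under $\tilde{\mathbb P}$ the pair $(Z_0,Z_*)$ has density proportional to $W$. Thus $Z_0,Z_1,\dots$ are i.i.d. with law $\pi_{Z_*}$ given $Z_*$.

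Let $f_J(x)$ be the $\pi_{Z_*}$-mean of $f$ on the cell of $x$. We apply Lemma 2.1.2 conditionally on $Z_*$, $Z_0$ and $(Z_j,U_j)_{1\le j\le J}$, and then sum over the cell of $Z_0$. This gives

$$
\tilde{\mathbb E}\big[(\tilde f_J-f_J(Z_0))^2\big]\le\frac{2Q}{JQ}\to0 .
$$

The partitions are nested and generate the same $\sigma$-algebra as the functions $K(\cdot,Z_j)$, $j\ge1$. Almost surely, the vectors $\Psi(Z_j)$ are dense in the support of the law of $\Psi$ under $\pi_{Z_*}$. For $\pi_{Z_*}$-almost every $x$, the vector $\Psi(x)$ then lies in their closed span, so it is a measurable function of $(K(x,Z_j))_{j\ge1}$. Since $\pi_{Z_*}\ll\mu$, the same is true of $x$. Martingale convergence gives $f_J(Z_0)\to f(Z_0)$ almost surely under $\tilde{\mathbb P}$.

Hence $\tilde f_J\to f(Z_0)$ in $\tilde{\mathbb P}$-probability. By Assumption 1 we have $\mathbb P\ll\tilde{\mathbb P}$, so the convergence also holds in $\mathbb P$-probability. All these variables lie in $[0,1]$, and the risk tends to zero. ∎

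## 2.3 Small Degrees

In this section $r$ may grow with $n$. For a fixed $0<\varepsilon\le1/2$ we assume

$$
d^{2r-2}\ge n^{1+\varepsilon},\qquad d\le n^{\varepsilon/100}.\tag{2.2}
$$

Let $t$ be the least integer with $d^t\ge n^{1/2+\varepsilon/4}$, and put

$$
s=\lceil t/\sqrt{\log d}\,\rceil,\qquad\gamma=(\log d)^{-1/8}.
$$

For large $n$ we have $s\le t\le\log n/\log d$, and

$$
d^t\le n^{1/2+0.26\varepsilon},\qquad d^s\le n^{\varepsilon/100+o(1)},\qquad(2/\gamma)^t=n^{o(1)},\qquad6s+t\le r-1.\tag{2.3}
$$

The last inequality follows from the first two and from $d^{r-1}\ge n^{1/2+\varepsilon/2}$.

Split the nodes into a set $V_1\ni o$ of size $n_1=\lceil n/2\rceil$ and its complement $V_2$. In this section, balls, spheres and distances refer to the graph induced on $V_1$. Put $D=n_1\rho$.

### 2.3.1 The information in a sphere

For $v\in V_1$ define the unobserved quantities

$$
\Phi_j(v)=D^{-j}\sum_{u\in S_j(v)}W_{X_u},\qquad\xi_j(v)=\Phi_j(v)-T\Phi_{j-1}(v),\qquad\eta(v)=\sum_{j=1}^t\gamma^{-j}\|\xi_j(v)\| .
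$$

**Lemma 2.3.1.** *We have $\eta(o)\to0$ in probability.*

*Proof.* We omit the argument $o$. Let $j<t$. Condition on $S_0,\dots,S_j$ and their positions, and suppose that $\rho|B_j|\le n^{-1/4}$. The other $n_1-|B_j|$ positions are i.i.d., with density proportional to $\prod_{u\in B_{j-1}}(1-\rho W(X_u,x))$, where $B_{-1}=\emptyset$. Each of these nodes joins $S_{j+1}$ independently, with probability $1-\prod_{u\in S_j}(1-\rho W(X_u,x))$.

The positions in $S_{j+1}$ therefore have intensity

$$
D^{j+1}\Phi_j(x)\big(1+O(n^{-1/4})\big)
$$

with respect to $\mu$, uniformly in $x$. Since $\|W_x\|\le1$, the conditional mean of $\Phi_{j+1}$ is within $Cn^{-1/4}\|\Phi_j\|_1$ of $T\Phi_j$. By independence, the expected squared distance of $\Phi_{j+1}$ from this mean is at most $2D^{-j-1}\|\Phi_j\|_1$.

Counting paths gives $\mathbb E\|\Phi_j\|_1\le D^{-j}\,\mathbb E|S_j|\le1$. Hence

$$
\mathbb E\big[\eta\,\mathbb I(\rho|B_t|\le n^{-1/4})\big]\le C\sum_{j=1}^t\gamma^{-j}\big(D^{-j/2}+n^{-1/4}\big).
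$$

This tends to zero because $\gamma\sqrt D\to\infty$ and $t\gamma^{-t}=n^{o(1)}$. By Lemma 2.1.1 and (2.3), the event in the indicator has probability tending to one. ∎

Let $\Pi$ be the projection onto the span of the $\varphi_i$ with $|\lambda_i|\ge\gamma$. By (1.2), its rank is at most $\gamma^{-2}$. The identity $\Phi_j=T^j\Phi_0+\sum_{k=1}^{j}T^{j-k}\xi_k$ gives

$$
\big|\lambda_i^{-j}\langle\Phi_j(v),\varphi_i\rangle-\langle W_{X_v},\varphi_i\rangle\big|\le\eta(v)\qquad(j\le t,\ |\lambda_i|\ge\gamma),\tag{2.4}
$$

$$
\|\Phi_t(v)\|\le1+\eta(v),\qquad\|(I-\Pi)\Phi_t(v)\|\le\gamma^t(1+\eta(v)).\tag{2.5}
$$

Thus $\Phi_t(v)$ retains each coordinate of $W_{X_v}$, but at the small scale $|\lambda_i|^t$. The next lemma finds nearby nodes that agree with $o$ at a still smaller scale.

**Lemma 2.3.2.** *For every fixed $L$, with probability tending to one, at least $L$ nodes $v\in B_{2s}(o)$ satisfy $\|\Phi_t(v)-\Phi_t(o)\|\le6\gamma^t$.*

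*Proof.* Call $v$ *regular* if $\eta(v)\le1$ and $|S_s(v)|\ge(\gamma D)^s$. By Assumption 1 and (1.2), almost surely $\langle W_{X_o},\varphi_i\rangle\ne0$ for some $i$. For each fixed $i$ and large $n$, (2.4) gives

$$
D^{-s}|S_s(o)|\ge\|\Phi_s(o)\|\ge|\lambda_i|^s\big(|\langle W_{X_o},\varphi_i\rangle|-\eta(o)\big).
$$

As $(|\lambda_i|/\gamma)^s\to\infty$, the node $o$ is regular with probability tending to one.

Partition the ball of radius $2$ in the range of $\Pi$ into at most $N_0=(5\gamma^{-t})^{\gamma^{-2}}$ cells of diameter at most $2\gamma^t$. Assign each regular node $v$ to the cell of $\Pi\Phi_t(v)$. By (2.5), regular nodes in the same cell have vectors $\Phi_t$ within $6\gamma^t$ of each other.

Call a regular node *lonely* if fewer than $L$ nodes of its cell lie within distance $2s$ of it. A ball of radius $s$ contains fewer than $L$ lonely nodes of each cell. Counting the pairs $(u,v)$ with $v$ lonely and $u\in B_s(v)$, we obtain

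$$
\#\{\text{lonely nodes}\}\cdot(\gamma D)^s\le n_1LN_0 .
$$

Now $\log N_0=o(t\sqrt{\log d})$, whereas $s\log(\gamma D)\ge t\sqrt{\log d}/2$ for large $n$. So the fraction of lonely nodes tends to zero. By exchangeability within $V_1$, so does the probability that $o$ is lonely. ∎

### 2.3.2 Counting collisions

Inner products of the vectors $\Phi_t$ can be estimated from common neighbours in $V_2$. Put

$$
\hat G(v,v')=\frac1{|V_2|\rho^2D^{2t}}\sum_{z\in V_2}\ \sum_{\substack{u\in S_t(v),\,u'\in S_t(v')\\u\ne u'}}a_{uz}a_{u'z}.
$$

**Lemma 2.3.3.** *With probability tending to one,*

$$
|\hat G(v,v')-\langle\Phi_t(v),\Phi_t(v')\rangle|\le\gamma^{2t}\quad\text{for all }v,v'\in B_{4s}(o).
$$

*Proof.* Condition on the graph and the positions in $V_1$, and assume the bounds of Lemma 2.1.1. The bias comes from the omitted terms $u=u'$. It is at most $D^{-2t}|S_t(v)|\le n^{-1/2+o(1)}$.

The terms indexed by $z$ are independent. Let $S=S_t(v)\cup S_t(v')$, and let $B$ be the number of neighbours of $z$ in $S$. The inner sum is at most $B(B-1)$, and $B$ is dominated by a binomial variable of mean $\rho|S|\le1$. In terms of falling factorials,

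$$
\mathbb E[B^2(B-1)^2]=\mathbb E[(B)_4+4(B)_3+2(B)_2]\le7\rho^2|S|^2 .
$$

Therefore

$$
\operatorname{Var}\hat G(v,v')\le\frac{7|S|^2}{|V_2|\rho^2D^{4t}}\le\frac{n^{1+o(1)}}{d^{2t+2}}\le n^{-\varepsilon/2+o(1)}.
$$

There are at most $n^{0.08\varepsilon+o(1)}$ pairs, and $\gamma^{2t}=n^{-o(1)}$. We conclude by Chebyshev's inequality and a union bound. ∎

### 2.3.3 The estimator

For $v,v'\in V_1$, write $v\sim v'$ if their distance is at most $2s$ and

$$
\hat G(v,v)+\hat G(v',v')-2\hat G(v,v')\le45\gamma^{2t}.
$$

This relation is symmetric and reflexive. Let $\nu(v)=\#\{z:z\sim v\}$.

As $f$ is only measurable, we need weights that cannot concentrate on a small exceptional set of nodes. We obtain them by averaging twice:

$$
P(v,z)=\frac{\mathbb I(v\sim z)}{\nu(v)},\qquad M(u,v)=\sum_{z\in V_1}\frac{P(u,z)P(v,z)}{\sum_{v'}P(v',z)},\qquad\hat f_{\rm sph}=\sum_{v\ne o}M(o,v)Y_v .
$$

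The matrix $M$ is symmetric, stochastic and positive semidefinite. Its row $o$ involves $\hat G$ only on $B_{6s}(o)$. By (2.3), the estimator is $r$-local. It runs in polynomial time.

**Theorem 2.3.4.** *If (2.2) holds, then $\hat f_{\rm sph}$ is universally consistent.*

*Proof.* Lemmas 2.3.2 and 2.3.3 show that $\nu(o)\to\infty$ in probability. If $\nu(u)\ge L$, then $P(u,z)^2\le P(u,z)/L$. Summing over $u$ and $z$ gives

$$
\operatorname{tr}M\le n_1/L+\#\{u:\nu(u)<L\}.
$$

By exchangeability, $\mathbb E\,M(o,o)\to0$. We may therefore include the term $v=o$ in $\hat f_{\rm sph}$ without affecting the conclusion.

*Variance.* Given the positions and the graph, the variables $Y_v-f(X_v)$ are independent and centered. Their weighted sum has conditional variance at most

$$
\sum_vM(o,v)^2=(M^2)(o,o)\le M(o,o),
$$

since $0\preceq M\preceq I$.

*Bias.* Fix $\zeta>0$. By Assumption 2 and (1.2), there are an integer $k$ and a Lipschitz function $g:\mathbb R^k\to[0,1]$ such that

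$$
\mathbb E\Big[\Big(f(X)-g\big((\langle W_X,\varphi_i\rangle)_{i\le k}\big)\Big)^2\Big]\le\zeta^2 .
$$

Define vectors $\mathbf f,\mathbf g$ indexed by $V_1$ by

$$
\mathbf f_v=f(X_v),\qquad\mathbf g_v=g\big((\lambda_i^{-t}\langle\Phi_t(v),\varphi_i\rangle)_{i\le k}\big).
$$

By (2.4) and Lemma 2.3.1, $\mathbb E[(\mathbf f_o-\mathbf g_o)^2]\le\zeta^2+o(1)$. Since $M$ is a contraction, exchangeability gives the same bound for $\mathbb E[(M(\mathbf f-\mathbf g))_o^2]$.

If $M(o,v)>0$, then $o\sim z\sim v$ for some $z$. On the event of Lemma 2.3.3 this implies $\|\Phi_t(o)-\Phi_t(v)\|\le14\gamma^t$. On that event,

$$
|(M\mathbf g)_o-\mathbf g_o|\le14\operatorname{Lip}(g)\Big(\frac\gamma{\min_{i\le k}|\lambda_i|}\Big)^t\to0 .
$$

The left side is always at most one, so it also tends to zero in mean square. By the triangle inequality,

$$
\limsup_n\mathbb E[((M\mathbf f)_o-\mathbf f_o)^2]\le4\zeta^2.
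$$

As $\zeta$ is arbitrary, the theorem follows. ∎

# Chapter 3. Lower Bounds and the Threshold

Chapter 2 showed that $d^{2r-2}\ge n^{1+\varepsilon}$ suffices when $r\ge3$. We now address two questions.

1. Can the exponent $2r-2$ be increased, possibly by using knowledge of the model?
2. Is the restriction $r\ge3$ necessary?

Sections 3.1 and 3.2 treat the first question, and Section 3.3 the second.

## 3.1 Parity Models

We use two stochastic block models. In both, $\mu$ is uniform, the label is a function of the position, and Assumptions 1 and 2 hold.

- In the **positive model** $\mathsf P_m$, the positions are $x\in\mathbb F_2^m$, the label is $x_1+\dots+x_m \bmod 2$, and
$$
W(x,x')=\frac12+\frac{\#\{i:x_i=x_i'\}}{2m}.
$$
- In the **bipartite model** $\mathsf B_m$, a position consists of a side $b\in\{0,1\}$ and a vector $x\in\mathbb F_2^{2m}$. The label is the parity of the first $m$ coordinates on side $0$, and of the last $m$ coordinates on side $1$. The kernel is
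$$
W\big((b,x),(b',x')\big)=\mathbb I(b\ne b')\,\frac{\#\{i:x_i=x_i'\}}{2m}.
$$

Both graphs can be generated as follows. Each pair of nodes is a *potential edge* with probability $\rho$, independently, where in $\mathsf B_m$ only pairs on opposite sides are eligible. Each potential edge receives an independent uniform colour $i\in\{1,\dots,2m\}$. It is kept if its endpoints agree in coordinate $i$. In $\mathsf P_m$, edges of colour $i>m$ are always kept. Given the sides, the potential edges and the colours, the coordinates are still independent and uniform.

In Sections 3.1 and 3.2, balls and depths refer to the potential graph. Let $O$ be a set of roots chosen independently of the graph and the positions. Build a breadth-first forest of depth $r$ from $O$, and let $\mathcal T_v$ consist of $v$ and its descendants. A potential edge is *visible* if it has an endpoint in $B_{r-1}(O)$. It is *surplus* if it is visible and not in the forest.

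**Lemma 3.1.1.** *Fix $\sigma\in\{0,1,2\}$, $\varepsilon>0$ and $m\ge1+2/\varepsilon$. Suppose that $|O|\,d^{2r-\sigma}\le n^{1-\varepsilon}$. With probability tending to one, for every $v$ of depth $\sigma$, at most $m-2$ surplus edges touch $\mathcal T_v$.*

*Proof.* Condition on the sides. When a node is processed in the breadth-first search, test it only against undiscovered nodes. Given the forest, the untested pairs are potential edges independently, each with probability at most $\rho$. Every surplus edge is an untested pair.

By Lemma 2.1.1, with probability tending to one, the number of pairs that could be surplus edges touching $\mathcal T_v$ is at most

$$
|\mathcal T_v\cap B_{r-1}(O)|\,|B_r(O)|+|\mathcal T_v|\,|B_{r-1}(O)|\le|O|\,d^{2r-1-\sigma}n^{o(1)}
$$

for every $v$ of depth $\sigma$. This inequality is a property of the forest alone. Given such a forest, the expected number of surplus edges touching $\mathcal T_v$ is at most $n^{-\varepsilon+o(1)}$. The probability of at least $m-1$ of them is therefore at most $n^{-\varepsilon(m-1)+o(1)}\le n^{-2+o(1)}$. A union bound over $v$ completes the proof. ∎

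For a set of nodes $A$ and a colour $i\le m$, the **flip** $(A,i)$ adds $1$ to coordinate $i$ of every node of $A$. The flip is **silent** if no visible edge of colour $i$ has exactly one endpoint in $A$. A silent flip does not change which visible edges are kept.

If at most $m-2$ surplus edges touch $\mathcal T_v$, then at most $m-1$ visible edges leave it, counting the edge to the parent of $v$. Some colour $i(v)\le m$ is absent from these edges, and the flip $(\mathcal T_v,i(v))$ is silent.

## 3.2 Risk below the Threshold

**Theorem 3.2.1 (Depth lower bound).** *Fix $\varepsilon>0$ and $m\ge1+2/\varepsilon$. Consider either $\mathsf B_m$ with $d^{2r-2}\le n^{1-\varepsilon}$, or $\mathsf P_m$ with $d^{2r-1}\le n^{1-\varepsilon}$. Every $r$-local estimator has risk at least $1/4-o(1)$, and every $r$-local classifier has error probability at least $1/2-o(1)$.*

*Proof.* Take $O=\{o\}$, with $\sigma=2$ for $\mathsf B_m$ and $\sigma=1$ for $\mathsf P_m$. Condition on the sides, potential edges and colours, and assume the event of Lemma 3.1.1. In $\mathsf B_m$ we may suppose by symmetry that $o$ is on side $0$.

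Compose the flip $(B_r(o),1)$ with the flips $(\mathcal T_v,i(v))$ for all $v$ of depth $\sigma$. All these flips are silent, and their composition is a measure-preserving involution of the coordinates.

The label of $o$ is reversed once. Every node of the ball with depth at least $\sigma$ undergoes two flips, so its label is unchanged. In $\mathsf B_m$ the nodes of depth one are on side $1$, and their labels do not involve the first $m$ coordinates.

Distances in the observed graph are at least those in the potential graph. The $r$-view is therefore determined by the visible edges that are kept and by the labels in $B_r(o)\setminus\{o\}$. Our involution preserves the view and reverses $Y_o$. Hence, under the conditioning, $Y_o=f(X_o)$ is a fair coin independent of the view. Both bounds follow. ∎

A network is often trained on the graph on which it predicts. Its parameters then carry information from outside the view. The next theorem allows for this, at the cost of one round. The *accuracy* of a deterministic classifier is the fraction of nodes $v$ whose label it predicts correctly from the $r$-view of $v$.

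**Theorem 3.2.2.** *Fix $0<\varepsilon<1/2$ and $m\ge1+2/\varepsilon$, and suppose that $d^{2r}\le n^{1-2\varepsilon}$. Let $\mathcal H_n$ be a finite family of deterministic $r$-local classifiers with $\log|\mathcal H_n|=o(n^\varepsilon)$. In $\mathsf P_m$, the largest accuracy in $\mathcal H_n$ tends to $1/2$ in probability.*

*Proof.* Let $O$ be an independent uniform set of $\lfloor n^\varepsilon\rfloor$ nodes. By Lemma 2.1.1, the probability that two roots lie within distance $r$ of each other is at most

$$
|O|^2d^rn^{-1+o(1)}+o(1)\le n^{\varepsilon-1/2+o(1)}+o(1)\to0.
$$

Condition on $O$, the potential edges and the colours. Assume that no two roots are this close, and that the event of Lemma 3.1.1 holds with $\sigma=0$. Then every subtree of the forest admits a silent flip.

For $u\in O$, flip $\mathcal T_u$ silently, and then do the same to $\mathcal T_v$ for each child $v$ of $u$. This reverses $Y_u$, changes no other label, and preserves the views of all the roots. The labels of the roots are thus independent fair coins given their views.

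By Hoeffding's inequality and a union bound, the accuracies on $O$ of all members of $\mathcal H_n$ converge uniformly to $1/2$ in probability. A member with the largest accuracy on the whole graph can be chosen independently of $O$. By Chebyshev's inequality, the difference between its accuracy on $O$ and its accuracy on the whole graph tends to zero in probability. ∎

## 3.3 Two Rounds

**Lemma 3.3.1.** *There are two models in which, for every $n$ and $\rho$, the risks of any $2$-local estimator add up to at least $1/8$.*

*Proof.* Let $X$ be uniform on $\{1,2,3,4\}$ and let $W(x,x')=\mathbb I(|x-x'|=1)$. Take $Y=\mathbb I(X=1)$ in the first model and $Y=\mathbb I(X=3)$ in the second.

Condition on $X_o=1$, which has probability $1/4$. Every edge of the $2$-view joins a node at position $2$ to a node at position $1$ or $3$, and the latter two positions have the same probability of connecting to position $2$. In both models, given these edges, the labels at distance one are zero and those at distance two are independent fair coins.

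The view therefore has the same law in the two models, while $f(X_o)$ equals $1$ in the first and $0$ in the second. We conclude with $(\hat f-1)^2+\hat f^2\ge1/2$. ∎

## 3.4 Discussion

We now combine the two chapters. Recall $\theta_n$ from (1.1).

**Theorem 3.4.1 (Depth threshold).** *Suppose that $d_n\to\infty$.*

1. *If $r_n\ge3$ and $\liminf\theta_n>1$, there is a universally consistent sequence of $r_n$-local estimators that runs in polynomial time.*
2. *If $\liminf\theta_n<1$, there is a stochastic block model with noiseless binary labels in which every sequence of $r_n$-local estimators has $\limsup\mathcal R(\hat f,f)\ge1/4$.*
3. *If $r_n\le2$ infinitely often, no sequence of $r_n$-local estimators is universally consistent.*

*Proof.* For the first claim, choose $0<\varepsilon\le1/2$ such that $\theta_n\ge1+\varepsilon$ for large $n$. When $d_n\le n^{\varepsilon/100}$, use $\hat f_{\rm sph}$. Otherwise use $\hat f_{\rm fan}$ with $r=\min\{r_n,\lceil100/\varepsilon\rceil+1\}$, for which (2.1) holds. This divides the indices into finitely many subsequences, each covered by Theorem 2.2.3 or Theorem 2.3.4.

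The second claim is Theorem 3.2.1 along a subsequence with $\theta_n\le1-\varepsilon$. The third follows from Lemma 3.3.1. ∎

**Corollary 3.4.2.** *Let $d_n=n^{\alpha+o(1)}$, where $\alpha\in(0,1]\setminus\{\frac14,\frac16,\frac18,\dots\}$. The least number of rounds that permits universal consistency is*

$$
\max\Big\{3,\ \Big\lfloor\frac1{2\alpha}\Big\rfloor+2\Big\}.
$$

*If instead $d_n=n^{o(1)}$ and $r_n\sim c\log n/\log d_n$, universal consistency is possible for $c>1/2$ and impossible for $c<1/2$.*

*Proof.* In the first case $\theta_n\to(2r-2)\alpha$, and in the second $\theta_n\to2c$. ∎

**Remark 3.4.3. The size of the view.** When $d_n=n^{o(1)}$, Lemma 2.1.1 and (2.3) show that $\hat f_{\rm sph}$ reads at most $n^{1/2+\varepsilon}$ nodes with probability tending to one. Here $\varepsilon>0$ can be taken arbitrarily small. Universal consistency therefore needs only a vanishing fraction of the graph.

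**Remark 3.4.4. Homophily.** The kernel of $\mathsf P_m$ is positive semidefinite and bounded below by $1/2$, so this model is a random dot product graph. Its lower bound differs from the general threshold by only half a round. The need for depth thus persists when similar nodes are more likely to be linked.

**Remark 3.4.5. The critical window.** Theorem 3.4.1 does not cover $\liminf\theta_n=1$. For $\alpha=1/(2k)$ with an integer $k\ge2$, it shows only that the least depth is $k+1$ or $k+2$.

# Conclusion

We located the depth at which message passing becomes universally consistent on Latent Position Models: at least three rounds are needed, and the threshold is $d_n^{2r-2}=n^{1+o(1)}$. Above it, the neighbourhood of a node contains enough information to learn the regression function at that node without knowing the model. Below it, the neighbourhood can be asymptotically independent of the hidden label. Our estimators use node identifiers and large messages. It remains to understand the critical window, and how the required depth grows when the size of the messages is restricted.

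# Bibliography

[ALS23] E. Abbe, S. Li and A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Annals of Statistics*, 2023.

[AS15] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[AYZ95] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

[BCCG21] C. Borgs, J. Chayes, H. Cohn and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. *Annals of Statistics*, 2021.

[BCLS17] C. Borgs, J. Chayes, C. E. Lee and D. Shah. Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. *NeurIPS*, 2017.

[BFJ23] A. Baranwal, K. Fountoulakis and A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

[CFI92] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

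[Gjo23] M. Gjorgjevski. The Graphical Nadaraya-Watson estimator on Latent Position Models. arXiv:2303.17229, 2023.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[GR00] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC* TR00-020, 2000.

[HRH02] P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. *Journal of the American Statistical Association*, 2002.

[KBV21] N. Keriven, A. Bietti and S. Vaiter. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021.

[KMS16] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

[KS66] H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 1966.

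[Lou20] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[MX16] E. Mossel and J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.

[Spe90] J. Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 1990.

[Sto77] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.

[STP14] D. Sussman, M. Tang and C. Priebe. Consistent latent position estimation and vertex classification for random dot product graphs. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2014.

[TSP13] M. Tang, D. Sussman and C. Priebe. Universally consistent vertex classification for latent positions graphs. *Annals of Statistics*, 2013.
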